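# THE EXACT LIMITS OF CONSISTENCY OF SEQUENTIALLY NORMALIZED LEAST SQUARES UNDER FEEDBACK

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We determine when the Sequentially Normalized Least Squares (SNLS) criterion [1] finds the true regression model if the covariates may depend on past responses. Suppose that $k$ covariates are relevant, and that the smallest eigenvalue of the Gram matrix grows at least like $n^\rho$. We prove that:

(i) SNLS is consistent under all such designs if and only if $\rho>k/(k+1)$;

(ii) at and below this threshold it can fail on a set of coefficients whose largest possible Hausdorff dimension, for regular noise, is an explicit function of the Fisher information;

(iii) unless the noise is normal, there is a second threshold below which a single design makes SNLS fail at *every* value of the relevant coefficients.

The same results hold for predictive least squares, the Fisher information criterion and conjugate Bayes factors. They hold for BIC with different thresholds.

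The responses follow
$$y_t=\mathbf z_t'\boldsymbol\beta_*+\varepsilon_t,\qquad \mathbf z_t\in\mathbb R^q, \tag{1}$$
where the $\varepsilon_t$ are i.i.d. with law $F$, mean zero, variance $\sigma^2>0$ and finite fourth moment. A *design rule* specifies each $\mathbf z_t$ as a Borel function of $y_1,\dots,y_{t-1}$ and of a random seed independent of the noise. The rule is not told $\boldsymbol\beta_*$. Fixed designs, autoregressions, adaptive controllers and sequential experiments all have this form.

Let $\mathbf Z_n$ have rows $\mathbf z_1',\dots,\mathbf z_n'$. Fix $m\ge q$ and $0<\rho\le1$. Our only condition on the design is
$$\operatorname{rank}\mathbf Z_m=q,\qquad \|\mathbf z_n\|\le n^{o(1)},\qquad \lambda_{\min}(\mathbf Z_n'\mathbf Z_n)\ge n^{\rho-o(1)}. \tag{2}$$

We number the covariates so that the support of $\boldsymbol\beta_*$ is $\gamma_*=\{1,\dots,k\}$, with $1\le k<q$. The non-zero coefficients form a vector $\theta\in\Theta=(\mathbb R\setminus\{0\})^k$, and $P_\theta$ is the law of the data. The set $\Gamma$ of candidate subsets is assumed to contain $\gamma_*$ and $\gamma_+=\{1,\dots,k+1\}$.

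## 2. SEQUENTIAL CODES UNDER FEEDBACK

For $\gamma\in\Gamma$, let $\mathbf x_t=\mathbf x_t(\gamma)$ be the corresponding subvector of $\mathbf z_t$, and put $\mathbf J_n=\mathbf J_n(\gamma)=\sum_{t\le n}\mathbf x_t\mathbf x_t'$. Let $\hat{\boldsymbol\beta}_n$ be the least squares estimate and $R_n=R_n(\gamma)$ its residual sum of squares. For $t>m$ put
$$e_t=y_t-\mathbf x_t'\hat{\boldsymbol\beta}_{t-1},\qquad d_t=\mathbf x_t'\mathbf J_t^{-1}\mathbf x_t .$$
By the determinant formula of Schmidt and Roos [2, Prop. 1], twice the SNLS score is
$$(n-m)\ln\sum_{t=m+1}^n(1-d_t)^2e_t^2+2\ln|\mathbf J_n|+O(1), \tag{3}$$
apart from terms that do not depend on $\gamma$. We treat four other criteria at the same time:

- predictive least squares (PLS), $\sum_{t=m+1}^n e_t^2$;
- the Fisher information criterion (FIC) of [4], $R_n+n^{-1}R_n(\{1,\dots,q\})\ln|\mathbf J_n|$;
- the Bayes criterion for a normal–inverse-gamma prior, which for constants $\alpha_i>0$ is
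$$(n+\alpha_1)\ln\Big(\alpha_2+\min_{\mathbf b}\Big\{\sum_{t\le n}(y_t-\mathbf x_t'\mathbf b)^2+\alpha_3\|\mathbf b\|^2\Big\}\Big)+\ln|\mathbf I+\mathbf J_n/\alpha_3|;$$
- BIC, $n\ln R_n+|\gamma|\ln n$.

Let $\hat\gamma_n$ minimize the chosen criterion over $\Gamma$. The *exceptional set* $\mathcal E$ of a design rule consists of those $\theta\in\Theta$ at which (2) holds almost surely but
$$P_\theta(\hat\gamma_n=\gamma_*\text{ for all large }n)<1 .$$
A rule *defeats* the criterion at $\theta$ if $\liminf_n P_\theta(\hat\gamma_n=\gamma_*)=0$. In that case a wrong model is chosen infinitely often with probability one.

The noise enters through its Fisher information for location,
$$I(F)=\sup\frac{(E\psi'(\varepsilon))^2}{E\psi(\varepsilon)^2},$$
where the supremum is over compactly supported $C^1$ functions with $E\psi(\varepsilon)^2>0$. This equals $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and is infinite otherwise [15, Sec. 4.4]. Put $\kappa=\sigma^2I(F)$. By the Cramér–Rao inequality $\kappa\in[1,\infty]$, with $\kappa=1$ only for normal noise.

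We call $F$ *regular* if $\kappa<\infty$, $f>0$ and, as $h\to0$,
$$E\ln\frac{f(\varepsilon)}{f(\varepsilon-h)}=\Big(\frac{I(F)}2+o(1)\Big)h^2,\qquad E\ln^2\frac{f(\varepsilon)}{f(\varepsilon-h)}=O(h^2). \tag{4}$$
The normal, Laplace, logistic and Student densities satisfy (4).

**Theorem 1.** *Let $a=\rho$ for SNLS, PLS, FIC and the Bayes criterion, and let $a=1$ for BIC. Put*
$$\Delta=k(1-\rho)-a,\qquad\text{and, if }\kappa<\infty,\qquad D=k\rho+\kappa\Delta .$$

*(a) If $\Delta<0$, then $\mathcal E$ is empty for every design rule.*

*(b) Suppose $\Delta\ge0$, $\kappa<\infty$ and $D<k$. Then some rule defeats the criterion on a residual subset of $\Theta$ of Hausdorff dimension at least $D$. If $F$ is regular, then $\dim_H\mathcal E\le D$ for every rule.*

*(c) Suppose $\Delta\ge0$, and either $\kappa=\infty$ or $D\ge k$. Then some rule defeats the criterion at every $\theta\in\Theta$.*

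*The rules constructed in (b) and (c) use no random seed, keep all covariates in $[-1,1]$, and satisfy (2) for every sequence of responses.*

With $k_0=k(1-1/\kappa)$, the regimes are as follows.

| | SNLS, PLS, FIC, Bayes | BIC |
|---|---|---|
| consistent for all rules and all $\theta$ | $\rho>k/(k+1)$ | $\rho>1-1/k$ |
| defeated at all $\theta$ by one rule | $\rho\le k_0/(k_0+1)$ | $k_0(1-\rho)\ge1$ |
| $D$ for normal noise, when $\Delta\ge0$ | $k-\rho$ | $k-1$ |

The first transition is abrupt. For regular noise, the worst exceptional set of SNLS has dimension $k^2/(k+1)$ at $\rho=k/(k+1)$, and it is empty for any larger $\rho$. The second transition occurs at ordinary levels of excitation. For Laplace noise $\kappa=2$, so with two relevant covariates and $\rho=1/2$, SNLS can already fail at every $\theta$.

For fixed bounded designs with $\mathbf Z_n'\mathbf Z_n/n$ tending to a positive definite limit, consistency of SNLS was proved in [2], and normality of the noise was removed in [3]. Such designs have $\rho=1$. For stochastic regressors, Wei [4] and Lai and Lee [5] gave sufficient conditions for consistency of PLS and FIC. Under (2), least squares is itself consistent [6], and penalties of larger order than $\ln n$ prevent overfitting [7]. Code lengths, however, have penalties of order exactly $\ln n$, so their consistency depends on exact constants. The bounds on self-normalized errors in [9], and the lower bounds for adaptive designs in [10], [11], identify the logarithmic order but not these thresholds.

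For well-specified, mutually singular mixture codes, selection is known to be consistent outside a set of prior measure zero [8]. Part (b) gives the exact worst-case size of that set in normal regression. Part (c) shows that criteria based on squared errors lose even this guarantee when the noise is not normal.

The proof rests on one observation: *an irrelevant covariate can pay for its penalty only if the regression function can be forecast correspondingly better than by least squares, and such forecasts can in turn be made into a covariate.* Section 4 limits how good the forecasts can be, using a dimension version of the volume argument behind Rissanen's lower bound [12]; see [13] for the connection of that bound with superefficiency. Section 5 builds the covariate. It adapts the running-mean feedback of Lai and Wei's counterexample [6], and drives it with one-step estimators and with superefficient estimators of Hodges–Le Cam type [14].

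## 3. LARGE-SAMPLE BEHAVIOR

We use two standard tools. Let $\mathbf V_t=\mathbf V_{t-1}+\mathbf x_t\mathbf x_t'$ be positive definite, let $\mathbf S_t=\mathbf S_{t-1}+\mathbf x_t\varepsilon_t$, and put
$$Q_t=\mathbf S_t'\mathbf V_t^{-1}\mathbf S_t,\quad h_t=\mathbf x_t'\mathbf V_{t-1}^{-1}\mathbf S_{t-1},\quad c_t=\mathbf x_t'\mathbf V_{t-1}^{-1}\mathbf x_t,\quad d_t=\frac{c_t}{1+c_t}.$$
For $\mathbf V_t=\mathbf J_t$ this agrees with the earlier $d_t$. The rank-one update formulas and the Cauchy–Schwarz inequality give $1-d_t=|\mathbf V_{t-1}|/|\mathbf V_t|$, $h_t^2\le c_tQ_{t-1}$, and
$$Q_t-Q_{t-1}+(1-d_t)h_t^2=d_t\varepsilon_t^2+2(1-d_t)h_t\varepsilon_t. \tag{5}$$

The second tool is the martingale strong law [6, Lemma 2]. If $g_t$ is predictable and the $\xi_t$ are martingale differences with bounded conditional variances, then
$$\sum_{t\le n}g_t\xi_t=o\Big(\sum_{t\le n}g_t^2\Big)+O(1)\quad\text{a.s.} \tag{6}$$

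For $\gamma\supsetneq\gamma_*$ put $j=|\gamma|-k$. Let $\mathbf W_n$ be the $j\times j$ Schur complement of $\mathbf J_n(\gamma_*)$ in $\mathbf J_n(\gamma)$, so that $|\mathbf J_n(\gamma)|=|\mathbf J_n(\gamma_*)||\mathbf W_n|$. Define the *gain* and the *penalty* of $\gamma$ by
$$G_n=\frac{R_n(\gamma_*)-R_n(\gamma)}{\sigma^2},\qquad \Pi_n=\begin{cases}j\ln n&\text{for BIC},\\ \ln|\mathbf W_n|&\text{otherwise.}\end{cases}$$
Let $C_n(\gamma)$ denote the criterion, with PLS and FIC divided by $\sigma^2$.

**Proposition 1.** *If (2) holds almost surely, then almost surely*
$$C_n(\gamma)-C_n(\gamma_*)=\Pi_n-G_n+O(1)\qquad\text{for }\gamma\supsetneq\gamma_*, \tag{7}$$
*while for $\gamma\not\supseteq\gamma_*$ this difference eventually exceeds $n^{\rho/3}$.*

*Proof.* Unmarked sums run over $m<t\le n$. For any $\gamma$, condition (2) gives $d_t\le c_t=O(t^{-\rho/2})$ and $\sum d_t\le\ln(|\mathbf J_n|/|\mathbf J_m|)=O(\ln n)$. Summation by parts shows that $\sum d_tt^{-s}=O(1)$ for each $s>0$. In particular $\sum d_t^2=O(1)$, so $\sum d_t=\ln|\mathbf J_n|+O(1)$. By (6),
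$$\sum d_t\varepsilon_t^2=\sigma^2\ln|\mathbf J_n|+O(1),\qquad \sum d_t^2\varepsilon_t^2=O(1).$$
Write $e_t=\varepsilon_t-h_t$, where $h_t=\mathbf x_t'\hat{\boldsymbol\beta}_{t-1}-\mathbf z_t'\boldsymbol\beta_*$ is predictable. Put $T_n=\sum_{t\le n}\varepsilon_t^2=n\sigma^2+O(n^{2/3})$. Recall that $R_n=R_m+\sum(1-d_t)e_t^2$ [4, Thm. 2.1].

Let $\gamma\supseteq\gamma_*$. Take $\mathbf V_t=\mathbf J_t$ and $\mathbf S_t=\sum_{s\le t}\mathbf x_s\varepsilon_s$. The two definitions of $h_t$ then agree, and $R_n=T_n-Q_n$. By (5) and (6), $Q_n=O(\ln n)$. Hence $\hat{\boldsymbol\beta}_n$ is consistent, $h_t^2=O(t^{-\rho/3})$, and $\sum d_th_t^2=O(1)$. It follows that $\sum d_te_t^2=\sigma^2\ln|\mathbf J_n|+O(1)$ and $\sum d_t^2e_t^2=O(1)$. Therefore
$$\sum e_t^2=R_n+\sigma^2\ln|\mathbf J_n|+O(1),$$
$$\sum(1-d_t)^2e_t^2=R_n-\sigma^2\ln|\mathbf J_n|+O(1).$$
The minimum in the Bayes criterion is $R_n+O(1)$, because $\hat{\boldsymbol\beta}_n$ is bounded. The variance estimate in FIC is $\sigma^2+O(n^{-1/3})$. Finally,
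$$(n+O(1))\ln(1+w_n/T_n)=w_n/\sigma^2+o(1)$$
whenever $w_n=O(\ln n)$. These facts give (7) for all five criteria.

Now let $\gamma$ omit some $l\in\gamma_*$. Then $R_n(\gamma)$ exceeds the residual sum of squares of the full model by at least $\lambda_{\min}(\mathbf Z_n'\mathbf Z_n)$ times the square of the full-model estimate of $\theta_l$. That estimate is consistent, so $R_n(\gamma)-T_n\ge n^{\rho/2}$ eventually. By (6) and $d_t\to0$,
$$\sum(1-d_t)^ie_t^2=T_n+(1+o(1))\sum h_t^2+O(\ln n),\qquad i=0,1,2.$$
The case $i=1$ gives $\sum h_t^2\ge n^{\rho/2}/2$ eventually. Thus all three sums exceed $T_n$ by at least $n^{\rho/2}/4$. Every penalty term is $O(\ln n)$, and the claim follows. □

From now on the criteria enter only through Proposition 1. Dividing the responses and coefficients by $\sigma$ changes neither $G_n$, $\Pi_n$, $\kappa$ nor Hausdorff dimension, so we take $\sigma=1$.

## 4. CONSISTENCY AND THE EXCEPTIONAL SET

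Fix $\gamma\supsetneq\gamma_*$ and $0<\eta<\rho/10$. For a horizon $N$ write $L=\ln N$. The *truncated rule* replaces $\mathbf z_t$ by zero whenever $\|\mathbf z_t\|>N^\eta$. Let $P_\theta^N$ be the law of the seed and the first $N$ responses under this rule. If both rules are run with the same seed and noise, then under (2) they almost surely produce the same first $N$ observations for all large $N$.

Given $\lambda,\mu\ge N^{\rho-3\eta}$ and $\vartheta\in\mathbb R^k$, put $\mathbf V_0=\operatorname{diag}(\lambda\mathbf I_k,\mu\mathbf I_j)$ and $\mathbf V_t=\mathbf V_0+\mathbf J_t(\gamma)$. Consider the ridge forecasts
$$\hat y_t=\mathbf x_t'\mathbf V_{t-1}^{-1}\Big(\mathbf V_0\binom{\vartheta}{0}+\sum_{s<t}\mathbf x_sy_s\Big).$$
They are computed without knowledge of $\theta$. Their accumulated error is
$$A_n(\theta)=\sum_{t\le n}\big(\hat y_t-\mathbf x_t(\gamma_*)'\theta\big)^2 .$$

**Lemma 1.** *Suppose $\|\vartheta-\theta\|\le\lambda^{-1/2}$. There is an event $\mathcal G_\theta$ with $P_\theta^N(\mathcal G_\theta)\ge1-C/L$ on which the following hold for all $n\le N$. The constant $C$ depends only on $F,q,\rho,\eta$.*

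*(i) If $\lambda_{\min}(\mathbf J_n(\gamma))\ge N^\eta\lambda$ and $\lambda_{\min}(\mathbf W_n)\ge N^\eta\mu$, then*
$$G_n+A_n(\theta)\le\ln\frac{|\mathbf J_n(\gamma_*)|}{\lambda^k}+\ln\frac{|\mathbf W_n|}{\mu^j}+2\eta L. \tag{8}$$

*(ii) If $F$ is regular, then*
$$\Lambda_n:=\sum_{t\le n}\ln\frac{f(y_t-\mathbf x_t(\gamma_*)'\theta)}{f(y_t-\hat y_t)}\le\frac\kappa2A_n(\theta)+\eta L. \tag{9}$$

*Proof.* By enlarging $C$ we may assume that $N$ is large. Apply (5) with $\mathbf S_0=\mathbf V_0\binom{\vartheta-\theta}{0}$. Then $Q_0\le1$, $h_t=\hat y_t-\mathbf x_t(\gamma_*)'\theta$, and
$$d_t\le c_t\le N^{-\rho/2},\qquad \sum_{t\le n}d_t\le\ln\frac{|\mathbf V_n|}{|\mathbf V_0|}\le qL.$$
Summing (5) gives
$$Q_n+\sum_{t\le n}(1-d_t)h_t^2=Q_0+\sum_{t\le n}d_t+M_n, \tag{10}$$
where $M_n=\sum_{t\le n}\{d_t(\varepsilon_t^2-1)+2(1-d_t)h_t\varepsilon_t\}$.

Let $\nu$ be the first time that $|M_n|>\eta L/2$. For $t\le\nu\wedge N$, equation (10) at time $t-1$ gives
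$$Q_{t-1}\le(q+1)L,\qquad h_t^2\le N^{-\rho/3},\qquad A_t(\theta)\le(q+2)L. \tag{11}$$
Thus $EM_{\nu\wedge N}^2=O(L)$, and Chebyshev's inequality gives $P_\theta^N(\nu\le N)=O(1/L)$. If $\nu>N$, then (10) and (11) imply
$$Q_n+A_n(\theta)\le\ln(|\mathbf V_n|/|\mathbf V_0|)+\eta L,\qquad n\le N. \tag{12}$$

We have $\mathbf J_n(\gamma)\succeq\operatorname{diag}(0,\mathbf W_n)$. The hypotheses of (i) therefore give $\mathbf V_0\preceq2N^{-\eta}\mathbf J_n(\gamma)$, and so $\ln|\mathbf V_n|=\ln|\mathbf J_n(\gamma)|+o(1)$. Since $R_n(\gamma_*)\le T_n$,
$$\begin{aligned}G_n&\le(\mathbf S_n-\mathbf S_0)'\mathbf J_n(\gamma)^{-1}(\mathbf S_n-\mathbf S_0)\\&\le(1+2N^{-\eta})(\sqrt{Q_n}+1)^2=Q_n+O(\sqrt L).\end{aligned}$$
Together with (12), this proves (8).

The increments of $\Lambda_n$ are $\ln\{f(\varepsilon_t)/f(\varepsilon_t-h_t)\}$. By (4) and (11), up to time $\nu\wedge N$ their conditional means sum to $\kappa A_n(\theta)/2+o(L)$, and their conditional variances sum to $O(L)$. Doob's inequality gives (9) outside a further event of probability $O(1/L)$. □

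We now apply the lemma at a time when $\gamma$ is preferred to $\gamma_*$. Take $\lambda=N^{\rho-3\eta}$ and $\mu=N^s$, where $s$ belongs to the finite grid
$$\mathcal S=\{\rho-3\eta,\ \rho-2\eta,\ \rho-\eta,\dots\}\cap(0,2].$$
Let $\tau$ be the first $n\in[N^{1-\eta},N]$ such that
$$\lambda_{\min}(\mathbf J_n(\gamma))\ge N^\eta\lambda,\qquad N^\eta\mu\le\lambda_{\min}(\mathbf W_n)\le N^{2\eta}\mu,\qquad G_n\ge\Pi_n-\eta L .$$
Let $\mathcal O_N=\mathcal O_N(\gamma,s)$ be the event that such an $n$ exists. Both $\tau$ and $\mathcal O_N$ are determined by the data alone.

Put $N_i=\lceil\exp((1+\eta)^i)\rceil$. The intervals $[N_i^{1-\eta},N_i]$ cover all large integers. For large $i$ and $n$ in such an interval, (2) gives
$$N_i^{\rho-2\eta}\le\lambda_{\min}(\mathbf J_n(\gamma))\le\lambda_{\min}(\mathbf W_n)\le N_i^{1+2\eta}.$$
By Proposition 1, infinitely many selection errors therefore force $\mathcal O_{N_i}(\gamma,s)$ to occur infinitely often for some $(\gamma,s)$. The Borel–Cantelli lemma yields
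$$\theta\in\mathcal E\quad\Longrightarrow\quad\sum_iP_\theta^{N_i}\big(\mathcal O_{N_i}(\gamma,s)\big)=\infty\ \text{ for some }(\gamma,s). \tag{13}$$

Below, $K_1,K_2,\dots$ are constants that do not depend on $\eta$ or $N$. At time $\tau$ we have
$$\ln(|\mathbf W_\tau|/\mu^j)-\Pi_\tau\le-aL+(q+2)\eta L.$$
Indeed, for the determinant penalty the left side is $-jsL\le-(\rho-3\eta)L$. For BIC, one eigenvalue of $\mathbf W_\tau/\mu$ is at most $N^{2\eta}$ and the others are at most $N$, while $\Pi_\tau\ge j(1-\eta)L$. Hence (8) shows that on $\mathcal O_N\cap\mathcal G_\theta$,
$$A_\tau(\theta)\le B:=\ln|\mathbf J_\tau(\gamma_*)|-(k\rho+a-K_1\eta)L. \tag{14}$$
Truncation also gives
$$\ln|\mathbf J_\tau(\gamma_*)|\le k(1+2\eta)L. \tag{15}$$

*Proof of Theorem 1(a).* By (15), $B\le(\Delta+K_2\eta)L$, which is negative for small $\eta$. Take $\vartheta=\theta$. Since $A_\tau\ge0$, the events $\mathcal O_N$ and $\mathcal G_\theta$ are disjoint. Thus $P_\theta^N(\mathcal O_N)\le C/\ln N$. This is summable along $N_i$, so $\mathcal E$ is empty by (13). □

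*Proof of the upper bound in Theorem 1(b).* Fix a bounded cube $\mathcal K\subset\mathbb R^k$ and a larger cube $\mathcal K'$ containing its unit neighborhood. Divide $\mathcal K'$ into $O(\lambda^{k/2})$ cells of diameter at most $\lambda^{-1/2}$. Choose one point $\vartheta$ in each cell, and use it for all $\theta$ in that cell.

For a given cell, let $\hat P$ be the law under which the truncated rule is run and $y_t$ has conditional density $f(\cdot-\hat y_t)$. This law does not depend on $\theta$. The likelihood ratio of $P_\theta^N$ to $\hat P$ at time $n$ is $e^{\Lambda_n}$. Changing measure at the stopping time $\tau$, and using (9) and (14), we get
$$P_\theta^N(\mathcal O_N\cap\mathcal G_\theta)\le\hat E\Big[\mathbf 1_{\mathcal O_N}\mathbf 1\{A_\tau(\theta)\le B\}\,e^{\kappa B/2+\eta L}\Big]. \tag{16}$$

For fixed data, $A_\tau(\theta)$ is a non-negative quadratic function of $\theta$ whose quadratic part has matrix $\mathbf J_\tau(\gamma_*)$. The set $\{\theta:A_\tau(\theta)\le B\}$ therefore has volume at most $O(L^{k/2})\,|\mathbf J_\tau(\gamma_*)|^{-1/2}$. Since $\kappa\ge1$, (14) and (15) give
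$$\kappa B-\ln|\mathbf J_\tau(\gamma_*)|\le(\kappa\Delta-k+K_3\eta)L.$$
Integrate (16) over the cell, apply Fubini's theorem, and sum over the cells. For large $N$ the result is
$$\int_{\mathcal K'}P_\theta^N(\mathcal O_N\cap\mathcal G_\theta)\,d\theta\le N^{(D-k)/2+K_4\eta}.$$
The complement of $\mathcal G_\theta$ has probability at most $C/L$. Markov's inequality now gives
$$\operatorname{vol}\{\theta\in\mathcal K':P_\theta^N(\mathcal O_N)\ge L^{-1/2}\}\le N^{(D-k)/2+K_5\eta}. \tag{17}$$

It remains to turn this volume bound into a covering. Put $r_N=N^{-1/2-2\eta}$. If $\|\theta-\theta'\|\le r_N$, the chain rule and (4) bound the Kullback–Leibler divergence between $P_\theta^N$ and $P_{\theta'}^N$ by $O(N^{1+2\eta}r_N^2)=O(N^{-2\eta})$. By Pinsker's inequality, their total variation distance is less than $L^{-1/2}$ for large $N$. Thus the set in (17) contains the $r_N$-neighborhood of
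$$H_N=\{\theta\in\mathcal K:P_\theta^N(\mathcal O_N)\ge2L^{-1/2}\}.$$
Taking a maximal $r_N$-separated subset and comparing volumes, we cover $H_N$ by at most $N^{D/2+K_6\eta}$ balls of radius $r_N$.

For $d>D+2K_6\eta$ the series $\sum_iN_i^{D/2+K_6\eta}r_{N_i}^d$ converges. Hence
$$\dim_H\big(\limsup_iH_{N_i}\big)\le D+2K_6\eta .$$
Since $\sum_i(\ln N_i)^{-1/2}<\infty$, (13) places $\mathcal E\cap\mathcal K$ in the union of these limit sets over the finitely many pairs $(\gamma,s)$. Let $\eta\downarrow0$ and take a countable union of cubes. □

## 5. INCONSISTENCY

We first describe the forecasts. If $\xi_t$ are i.i.d. with mean zero and finite fourth moment, their running means satisfy
$$\sum_{t\le n}\bar\xi_t^{\,2}=(E\xi_1^2+o(1))\ln n\quad\text{a.s.} \tag{18}$$
To see this, sum (5) with $\mathbf x_t=1$ and $\mathbf V_t=t$. Then apply (6), and note that $Q_n=n\bar\xi_n^{\,2}=O(\ln\ln n)$ by the law of the iterated logarithm.

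Let $v>1/\kappa$. Smoothing, rescaling and centering a function from the definition of $I(F)$ yields a bounded $\psi$, with two bounded derivatives, such that
$$E\psi(\varepsilon)=0,\qquad E\psi'(\varepsilon)=1,\qquad E\psi(\varepsilon)^2\le v.$$
For a location sample $Y_t=\theta_l+\varepsilon_t$, define the one-step estimator
$$\tilde Y_t=\bar Y_t+\frac1t\sum_{s\le t}\psi(Y_s-\bar Y_t).$$
Its error does not depend on $\theta_l$. By Taylor's formula and the law of the iterated logarithm,
$$\tilde Y_t-\theta_l=\frac1t\sum_{s\le t}\psi(\varepsilon_s)+O\Big(\frac{\ln\ln t}t\Big)\quad\text{a.s.} \tag{19}$$

The design consists of blocks. One block has parameters $0<r<p\le1$, $v$, $\psi$ and a large integer $N$. With $L=\ln N$, put
$$\lambda=\lceil N^r\rceil,\quad b=\lambda^{-1/2},\quad t_0=\lceil\lambda L^4\rceil,\quad t_1=\lceil N^p\rceil,\quad\omega=Lt_1^{-1/2}.$$
Let $\Omega=\mathbb R^k$ if $p=1$, and otherwise let
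$$\Omega=\{\theta:\operatorname{dist}(\theta_l,\omega\mathbb Z)\le N^{-1/2}\text{ for all }l\le k\}.$$

The block starts with $\lambda$ rounds through the unit vectors $\mathbf u_1,\dots,\mathbf u_q$. For $l\le k$, the responses to $\mathbf u_l$ are the first $\lambda$ terms of a sample $Y_1,\dots,Y_N$, which we call sample $l$. These $k$ samples are then completed one after another. The $t$-th observation of sample $l$ uses the covariate vector
$$\mathbf u_l+(w_t/b)\,\mathbf u_{k+1}.$$
Here $w_t=g_t=0$ for $t\le t_0$. For $t>t_0$ we set
$$w_t=\bar w_{t-1}+g_t,\qquad g_t=\phi_t-\bar Y_{t-1}\ \text{ clipped to }[-Lt^{-1/2},Lt^{-1/2}]. \tag{20}$$
The forecast $\phi_t$ is $\tilde Y_{t-1}$ for $t\le t_1$. For $t>t_1$ it is the point of $\omega\mathbb Z$ nearest to $\bar Y_{t_1}$, with ties rounded down.

Since $\bar w_t=\bar w_{t-1}+g_t/t$, we have $|w_t|\le3Lt_0^{-1/2}\le b$ for large $N$. So all covariates lie in $[-1,1]$, whatever the responses are. Recursion (20) is arranged so that, without clipping, least squares with the irrelevant coefficient held at $b$ predicts exactly $\phi_t$.

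**Lemma 2.** *Run this block after a fixed number $n_0$ of observations whose covariates lie in $[-1,1]$, and let $n$ be the time at which it ends. As $N\to\infty$, the model $\gamma_+$ satisfies*
$$G_n\ge k\{1-r-v(p-r)-o_P(1)\}L \tag{21}$$
*uniformly in $\theta\in\Omega$. Moreover, $\ln n=(1+o(1))L$ and $\ln|\mathbf W_n|\le(r+o(1))L$, uniformly over all responses.*

*Proof.* Consider sample $l$, and index its noise terms by $t=1,\dots,N$. The coefficient of covariate $k+1$ is zero, so $Y_t=\theta_l+\varepsilon_t$.

By (19) and the law of the iterated logarithm, two things hold with probability tending to one, uniformly on $\Omega$. First, if $p<1$, rounding $\bar Y_{t_1}$ returns the lattice point within $N^{-1/2}$ of $\theta_l$. Second, no clipping occurs. On this event $\bar\varepsilon_{t-1}+g_t=\phi_t-\theta_l$ for $t>t_0$, and the times $t>t_1$ contribute at most $1$ to $\sum(\phi_t-\theta_l)^2$. By (18) and (19),
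$$\begin{aligned}\sum_{t_0<t\le N}\bar\varepsilon_{t-1}^{\,2}&=(1-r+o_P(1))L,\\ \sum_{t_0<t\le N}(\bar\varepsilon_{t-1}+g_t)^2&\le(v(p-r)+o_P(1))L.\end{aligned} \tag{22}$$
In particular $\sum g_t^2=O_P(L)$. Stopping the martingale when this predictable sum becomes too large shows that $\sum(1-1/t)g_t\varepsilon_t=O_P(\sqrt L)$.

Every real sequence satisfies
$$\sum_{t\le N}(\xi_t-\bar\xi_N)^2=\sum_{t=2}^N(1-1/t)(\xi_t-\bar\xi_{t-1})^2. \tag{23}$$
Applying this to $\varepsilon_t$ and to $\varepsilon_t-w_t$ gives
$$\begin{aligned}&\sum_{t\le N}(\varepsilon_t-\bar\varepsilon_N)^2-\sum_{t\le N}(\varepsilon_t-w_t-\bar\varepsilon_N+\bar w_N)^2\\&\qquad=\sum_{t_0<t\le N}(1-1/t)\big\{\bar\varepsilon_{t-1}^{\,2}-(\bar\varepsilon_{t-1}+g_t)^2+2g_t\varepsilon_t\big\}\\&\qquad\ge\{1-r-v(p-r)-o_P(1)\}L.\end{aligned} \tag{24}$$

Bound $R_n(\gamma_*)$ from below by discarding the first $n_0$ rows. Bound $R_n(\gamma_+)$ from above by giving covariate $k+1$ the coefficient $b$, and covariate $l$ the coefficient $\theta_l+\bar\varepsilon_N-\bar w_N$ computed from sample $l$. In the difference of these bounds:

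- each of the $k$ samples contributes the quantity in (24);
- the $\lambda$ rows $\mathbf u_{k+1}$ contribute $2b\sum\varepsilon-\lambda b^2=O_P(1)$;
- the rows $\mathbf u_i$ with $i>k+1$ cancel;
- the first $n_0$ rows contribute $O_P(1)$.

This proves (21).

The scalar $\mathbf W_n$ is the residual sum of squares of covariate $k+1$ regressed on the first $k$ covariates. Use the coefficients $\bar w_N/b\in[-1,1]$, and apply (23) to $w_t$. Each sample has $\sum g_t^2\le L^3$, so
$$\mathbf W_n\le n_0(k+1)^2+\lambda+k\lambda L^3.$$
Finally, $n=n_0+kN+(q-k)\lambda$. □

*Proof of Theorem 1(c) and of the lower bound in (b).* Choose $0<r_i<\rho$ increasing to $\rho$. We choose $p_i\in(r_i,1]$ and $v_i>1/\kappa$ so that
$$k\{1-r_i-v_i(p_i-r_i)\}>a. \tag{25}$$

In case (c), the hypothesis says that $k(1-\rho)(1-1/\kappa)\ge a>0$. Thus $p_i=1$ works, with $v_i$ close enough to $1/\kappa$.

In case (b), put $p_*=D/k\in[\rho,1)$. Then
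$$k\{1-\rho-(p_*-\rho)/\kappa\}=a.$$
The function $1-r-(p-r)/\kappa$ is non-increasing in $r$ and strictly decreasing in $p$. So we may take any $p_i\in(r_i,p_*)$ tending to $p_*$, again with $v_i$ close enough to $1/\kappa$.

Run the blocks in succession. Write $N_i,\lambda_i,\omega_i,\Omega_i$ for the quantities of block $i$, and $n_i$ for its final time. By Lemma 2 and (25), we can choose the $N_i$ inductively so large that $N_i\ge n_{i-1}$, $\ln N_{i-1}/\ln N_i\to0$, and
$$P_\theta(G_{n_i}\ge\Pi_{n_i}+i)\ge1-2^{-i}\qquad\text{for all }\theta\in\Omega_i. \tag{26}$$

This rule satisfies (2) for all responses. Its first $q$ rows are the unit vectors. After the opening rounds of block $i$, the smallest eigenvalue is at least $N_i^{r_i}$, while $n_i\le(q+1)N_i$. During those rounds it is at least
$$\lambda_{i-1}+\lfloor(n-n_{i-1})/q\rfloor\ge c\,n^{r_{i-1}},$$
where $c>0$ depends only on $q$.

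Suppose that $\theta\in\Theta$ lies in infinitely many $\Omega_i$. By (26), the Borel–Cantelli lemma and (7), $C_{n_i}(\gamma_+)-C_{n_i}(\gamma_*)\to-\infty$ almost surely along those $i$. Hence $P_\theta(\hat\gamma_{n_i}=\gamma_*)\to0$ along them, and the criterion is defeated at $\theta$. In case (c) every $\Omega_i$ is $\mathbb R^k$, which finishes that case.

In case (b), $\omega_i\to0$, so $\bigcup_{i\ge i_0}\operatorname{int}\Omega_i$ is open and dense for every $i_0$. Thus $\limsup_i\Omega_i$ is residual.

To bound its dimension, construct a Cantor set $\mathcal C\subset[1,2]$. At level $i$, keep the closed intervals of radius $N_i^{-1/2}$, centered on $\omega_i\mathbb Z$, that lie inside an interval of level $i-1$. If the $N_i$ grow fast enough, each interval of level $i-1$ contains at least $m_i=\lceil N_{i-1}^{-1/2}/\omega_i\rceil\ge2$ of them, where $N_0=4$. They are separated by gaps of at least $\omega_i/2$, and these bounds decrease. For such a construction, [16, Example 4.6] gives
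$$\dim_H\mathcal C\ge\liminf_i\frac{\ln(m_1\cdots m_{i-1})}{-\ln(m_i\omega_i/2)}.$$
The numerator is at least $(p_*/2-o(1))\ln N_{i-1}$, and the denominator is $\frac12\ln N_{i-1}+O(1)$. So $\dim_H\mathcal C\ge p_*$.

Hausdorff dimension is superadditive under products [16, Ch. 7]. Therefore $\mathcal C^k\subset\Theta\cap\bigcap_i\Omega_i$ has dimension at least $kp_*=D$. □

## 6. RESTORING CONSISTENCY

The rules of Section 5 are worst-case constructions, but Lemma 1 also shows how to guard against every rule satisfying (2). Define
$$\chi_n=\ln\frac{|\mathbf Z_n'\mathbf Z_n|}{\lambda_{\min}(\mathbf Z_n'\mathbf Z_n)^q}\ge0 .$$
This quantity requires no knowledge of $\rho$, $k$ or $F$. It is bounded under the assumptions of [2], so in that setting the correction below changes the code length by only $O(1)$.

**Corollary 1.** *Suppose that (2) holds almost surely for some $\rho>0$. Then, almost surely, the minimizer of*
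$$\mathrm{SNLS}(\mathbf y,\gamma)+\tfrac12|\gamma|\chi_n$$
*equals $\gamma_*$ for all large $n$.*

*Proof.* Since $\chi_n=O(\ln n)$, Proposition 1 excludes every $\gamma\not\supseteq\gamma_*$.

Let $\gamma\supsetneq\gamma_*$. Apply Lemma 1 with $\vartheta=\theta$ and $\lambda=\mu=N^s$, for each $s\in\mathcal S$ and each $N=\lceil\exp((1+\eta)^i)\rceil$. By the Borel–Cantelli lemma, its conclusion holds almost surely for all $s$ and all large $i$.

Given a large $n\in[N^{1-\eta},N]$, choose $s$ so that $N^{s+\eta}\le\lambda_{\min}(\mathbf Z_n'\mathbf Z_n)\le N^{s+2\eta}$. The Schur complement of $\mathbf J_n(\gamma)$ in $\mathbf Z_n'\mathbf Z_n$ is at least $\lambda\mathbf I$, so (8) gives
$$G_n\le\ln|\mathbf Z_n'\mathbf Z_n/\lambda|+2\eta L\le\chi_n+(2q+2)\eta L.$$
Also $\ln|\mathbf W_n|\ge(\rho-2\eta)L$. By (7), twice the difference between the corrected scores of $\gamma$ and $\gamma_*$ is
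$$\ln|\mathbf W_n|+j\chi_n-G_n+O(1)\ge\{\rho-(2q+4)\eta\}L+O(1).$$
For small $\eta$ this tends to infinity. □
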